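# Hard-Margin Active Linear Regression: The Optimal Rate and the Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hard-margin active linear regression, a learner queries points from a pool of $n$ vectors in $\mathbb R^d$ and must predict every response to within $\varepsilon$. We determine the worst-case query complexity up to a universal constant, jointly in $n$, $d$, $\varepsilon$ and the confidence. For pools of near-linear size it can be smaller than the cost of every fixed design by a factor of order $\ln d$. We also determine the leading constant for superpolynomial pools with $\ln n=d^{o(1)}$. At fixed accuracy and confidence the complexity is $(\frac12+o(1))\,d\ln n/\varepsilon^2$, a quarter of the guarantee of G-optimal design. The main tool is a procedure that nearly halves the uniform error of a Gaussian estimate with polylogarithmically many adaptive queries.

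## 1. Introduction

This paper concerns experiment design when every individual prediction must be accurate. A physician who calibrates a dose on a few volunteers needs it to be right for each patient, and a small average error does not ensure this.

Hazan and Karnin (2014) formalized the task as *hard-margin active linear regression* (ALR). A pool of $n$ points and an unknown regressor $w^*$ lie in the unit ball of $\mathbb R^d$. A query at a pool point $x$ returns a noisy value of $\langle x,w^*\rangle$. With probability $1-\delta$, the learner must output a regressor whose error is at most $\varepsilon$ on the whole pool.

Their main theorem solves ALR with $O(d\ln n\ln(1/\delta)/\varepsilon^2)$ queries. The best worst-case guarantee we know of comes from least squares on a G-optimal design. It uses $2d\ln(2n/\delta)/\varepsilon^2$ queries up to rounding, and in order of magnitude $\ln n$ can be replaced by $\min\{d,\ln n\}$. Both methods choose their queries without looking at the answers. **What is the true cost of the problem for an adaptive learner?**

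Write $Q(n,d,\varepsilon,\delta)$ for this cost. Our first result (Theorems 1 and 6) is that for all $n\ge d$, $\varepsilon\le 1/20$ and $\delta\le1/4$,

$$Q(n,d,\varepsilon,\delta)=\Theta\left(\frac d{\varepsilon^2}\left(\min\Big\{d,\ \ln\frac{n}{\max\{1,d\varepsilon^2\}}\Big\}+\ln\frac1\delta\right)\right).\tag{1}$$

The algorithm runs within the time bounds of Hazan and Karnin. It improves the order of the previous guarantees when $n/(\varepsilon\delta)=d^{1+o(1)}$. For example, every pool of $O(d)$ points can be learned to constant accuracy with $O(d)$ queries, where $O(d\ln d)$ was known.

For larger pools, (1) shows that only the constant can be improved. Our second result (Theorems 9 and 10) improves it by a factor of four and shows that this is optimal. For fixed $\varepsilon<1/2$ and $\delta\in(0,1)$,

$$Q(n,d,\varepsilon,\delta)=\Big(\frac12+o(1)\Big)\frac{d\ln n}{\varepsilon^2}\qquad\text{when } d\to\infty,\quad \frac{\ln n}{\ln d}\to\infty,\quad \ln n=d^{o(1)}.\tag{2}$$

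### 1.1. Related work

**Experiment design:** The G-optimal guarantee rests on the theorem of Kiefer and Wolfowitz (1960); see Soare et al. (2014) and Lattimore and Szepesvári (2020). Katz-Samuels et al. (2020) replace its union bound by a Gaussian width.

The closest recent work is by Maiti et al. (2026). They show that this width governs fixed designs for $\varepsilon$-best-arm identification, and that its square is always $\Omega(d\ln d)$. They also find one $\varepsilon$-best arm adaptively with $O(d\ln(n/(d\delta))/\varepsilon^2)$ queries. That task permits discarding almost all the arms, whereas ALR requires a correct prediction at each one.

**Active learning:** When the pool is the standard basis, ALR is close to sparse support recovery. There, sequential testing replaces the logarithm of the dimension by the logarithm of the sparsity (Malloy and Nowak, 2014; Castro, 2014). Lemma 4 and the elimination rounds of Algorithm 1 follow that line of work. Our contribution in Section 4 is a reduction from arbitrary correlated pools to such tests. Arias-Castro et al. (2013) prove limits on adaptive sensing under squared loss.

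## 2. Preliminaries

A pool $\mathcal K$ consists of at most $n$ points in the Euclidean unit ball of $\mathbb R^d$, where $n\ge d$. The regressor satisfies $\|w^*\|\le1$. A query at $x\in\mathcal K$ returns a number in $[-1,1]$ with mean $\langle x,w^*\rangle$ and independent noise. Put
$$\|v\|_{\mathcal K}=\max_{x\in\mathcal K}|\langle x,v\rangle|\le\|v\|.$$
An algorithm succeeds if its output $\hat w\in\mathbb R^d$ satisfies $\|\hat w-w^*\|_{\mathcal K}\le\varepsilon$. We let $Q(n,d,\varepsilon,\delta)$ be the least $T$ such that every pool has an algorithm that makes at most $T$ queries and succeeds with probability at least $1-\delta$, for every $w^*$ and every noise law.

An answer $y$ can be replaced by a random sign with mean $y$. We therefore assume throughout that answers lie in $\{-1,1\}$, so their law is determined by $w^*$. For two signs with means $f,f'\in[-\frac12,\frac12]$,
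$$\mathrm{KL}\le\frac{(f-f')^2}{1-f'^2}\le2(f-f')^2.\tag{3}$$
In upper bounds we work in the span of $\mathcal K$ and use $d$ only as a bound on its dimension.

The lower half of (1) is proved in Section 3.

**Theorem 1 (Lower bound).** *For $\varepsilon\le1/20$ and $\delta\le1/4$,*
$$Q(n,d,\varepsilon,\delta)=\Omega\Big(\frac d{\varepsilon^2}\Big(\min\{d,\ln\tfrac nd\}+\ln\min\{d,\varepsilon^{-2}\}+\ln\tfrac1\delta\Big)\Big).$$

### 2.1. Volumetric spanners and least squares

**Theorem 2 (Hazan et al., 2013).** *In time $O(n^{3.5}+n^3d+d^5)$ one can find a matrix $V$ with at most $12d$ columns, each a pool point, such that $x^\top(VV^\top)^{-1}x\le1$ for all $x\in\mathcal K$.*

The following consequence is standard.

**Lemma 3.** *Query each column of $V$ exactly $t$ times, and let $\tilde w$ be the least squares estimate. For each $x\in\mathcal K$,*
$$\Pr[|\langle x,\tilde w-w^*\rangle|\ge\eta]\le2e^{-t\eta^2/2}.$$
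*Moreover, $Q=O\big(d\varepsilon^{-2}(\min\{d,\ln n\}+\ln(2/\delta))\big)$.*

*Proof.* If $x^\top(VV^\top)^{-1}x\le1$, then $\langle x,\tilde w\rangle$ combines the empirical means with a coefficient vector of norm at most one. Hoeffding's inequality gives the tail bound. Take a union bound over $\mathcal K$, or over a $\frac12$-net of this ellipsoid of size at most $5^d$. □

## 3. A lower bound for adaptive algorithms

Theorem 1 follows by taking the largest of the bounds in the next two lemmas. Let $T$ be the budget of a successful algorithm.

**Lemma 4.** *On the pool $\{e_1,\dots,e_d\}$ we have $T=\Omega(d\varepsilon^{-2}\ln(1/\delta))$ and $T=\Omega(d\varepsilon^{-2}\ln\min\{d,\varepsilon^{-2}\})$.*

*Proof.* The first bound is Theorem 1 of Hazan and Karnin (2014), and we recall the reason. Under $w^*=0$, some $e_i$ receives at most $T/d$ queries in expectation. The algorithm distinguishes $0$ from $3\varepsilon e_i$. Hence (3) gives $18\varepsilon^2T/d\ge(1-2\delta)\ln\frac{1-\delta}\delta$.

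For the second bound let $k=\min\{d,1/(9\varepsilon^2)\}$. By the first bound we may assume that $k$ is large. Set each coordinate of $w^*$ independently to $3\varepsilon$ with probability $q=k/(10d)$, and to zero otherwise. The answers are always well defined, and $\|w^*\|\le1$ with probability at least $0.9$. So the algorithm recovers the support with probability at least $0.6$.

Draw the answers at each coordinate in advance, and let $s=\lfloor4T/d\rfloor$. The log-likelihood ratio of a coordinate has independent steps of size $O(\varepsilon)$ and mean $O(\varepsilon^2)$, under either of its two values. By Doob's inequality, for some $b=O(1+s\varepsilon^2)$ it stays in $[-b,b]$ for $s$ steps with probability at least $39/40$. Thus with probability at least $0.9$, this holds for at least $3d/4$ coordinates. At most $d/4$ coordinates are queried more than $s$ times.

The posterior is a product measure. On the event above, at least $d/2$ of its factors give mass at least $qe^{-b}$ to both values. Therefore $0.6\le0.1+\exp(-ke^{-b}/20)$, which forces $b\ge\ln(k/14)$. □

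A deterministic fixed design on this pool needs $\Omega(d\varepsilon^{-2}\ln d)$ queries. To see this, apply Fano's inequality to the vectors $3\varepsilon e_i$ over the coordinates that receive at most $2T/d$ queries. Such designs therefore cannot attain (1).

The next construction uses the chirp vectors of Alltop (1980). Its block-by-block analysis is of the kind used for multi-task bandits, as in Maiti et al. (2026).

**Lemma 5.** *Some pool requires $T=\Omega(d\varepsilon^{-2}\min\{d,\ln(n/d)\})$.*

*Proof.* Let $p$ be an odd prime. Consider the $p^2$ unit vectors $p^{-1/2}(e^{2\pi i(\alpha t^2+\beta t)/p})_{t\in\mathbb F_p}$, viewed in $\mathbb R^{2p}$. By the Gauss sum formula, their pairwise inner products are at most $p^{-1/2}$ in absolute value. Take $M\ge100p$ of them, $z_1,\dots,z_M$, and form the pool
$$x_J=s^{-1/2}(z_{J_1},\dots,z_{J_s})\in\mathbb R^{2ps},\qquad J\in[M]^s.$$

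Let $w^*=10\varepsilon x_J$ with $J$ uniform, and let $\hat J$ maximize $\langle x_{\hat J},\hat w\rangle$. On success $\langle x_{\hat J},x_J\rangle\ge0.8$, so $\hat J$ and $J$ agree in at least half the blocks. Some block $r$ therefore has $\Pr[\hat J_r=J_r]\ge3/8$. Fix the other blocks of $J$ so that this remains true. Let $P_j$ be the law of the run when $J_r=j$, and let $P_0$ be its law when block $r$ of $w^*$ is zeroed.

For a given $j$, stop the run just before it exceeds $T/p$ queries with index $j$ in block $r$. Let $E_j$ be the event that it is stopped or ends with $\hat J_r=j$. The average of $P_j(E_j)$ is at least $3/8$. At most $p+1$ of these events occur in any full run, so the average of $P_0(E_j)$ is at most $(p+1)/M$.

By (3), the divergence between the stopped runs under $P_j$ and $P_0$ is at most $2(10\varepsilon/s)^2(T/p+T/p)$. Data processing and convexity give
$$\frac38\ln\frac M{p+1}-\ln2\le\frac{400\varepsilon^2T}{s^2p},\qquad\text{so}\qquad T=\Omega\Big(\frac{s^2p\ln(M/p)}{\varepsilon^2}\Big).$$

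It remains to choose the parameters. By Lemma 4 we may assume $d\ge400$ and $n\ge400d$.

If $n\le d^2$, take $s=1$, a prime $p\in[d/4,d/2]$ and $M=\min\{n,p^2\}$. Then $M/p\ge n/(4d)$, as required.

If $n>d^2$, let $s$ be the largest integer at most $d/400$ with $(d/s)^{2s}\le n$. Take a prime $p\in[d/(4s),d/(2s)]$ and $M=p^2$. By maximality, either $s\ge d/800$ or $\ln n\le4s\ln(4p)$. In both cases $s^2p\ln p=\Omega(d\min\{d,\ln n\})$. □

## 4. An ALR solution of optimal order

**Theorem 6.** *For $\varepsilon\le1/20$ and $\delta\le1/4$, ALR can be solved with*
$$T=O\Big(\frac d{\varepsilon^2}\ln\frac n{d\varepsilon^2\delta}\Big)$$
*queries. Preprocessing takes $O(n^{3.5}+n^3d+d^5)$ arithmetic operations, and the rest of the algorithm takes $O(T+nd/\varepsilon^2)$.*

Together with Lemma 3, this gives the upper half of (1).

The idea is to learn first the directions that many pool points share. The residual is then large at only a few points. A screening step too weak for a union bound over the pool may miss some of them. However, all of them are correlated with a fixed set of $O(\varepsilon^{-2})$ points, and it suffices to catch that set.

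Put $\eta=\varepsilon/13$ and $R=n/(d\eta^2\delta)$. If $R^{20}\ge d$, then $\ln(n/\delta)\le21\ln R$ and Lemma 3 proves the theorem. We may therefore assume
$$n/d,\ \eta^{-2},\ \delta^{-1}\ \le R\le d^{1/20}.\tag{4}$$

### 4.1. Constructing a sparse residual

Let $G=\sum_{x\in\mathcal K}xx^\top$. Let $P$ project onto the eigenspaces of $G$ with eigenvalue above $d^{1/4}$, and put $v=(I-P)w^*$.

**Lemma 7.** *With $O(d/\eta^2)$ queries one can find $u$ such that $\|u-Pw^*\|_{\mathcal K}\le\eta$ with probability at least $1-\delta/5$.*

*Proof.* Query a uniform $z\in\mathcal K$ and let $y$ be the answer. The vector $|\mathcal K|\,y\,G^{-1}Pz$ has mean $Pw^*$. Its inner product with any pool point has absolute value and second moment at most $n/d^{1/4}\le d^{0.8}$. By Bernstein's inequality and a union bound, averaging $O(d^{0.8}\eta^{-2}\ln(n/\delta))$ copies suffices. □

Call $x$ *heavy* if $|\langle x,v\rangle|\ge5\eta$ and *light* if $|\langle x,v\rangle|\le\eta$. Call $x,z\in\mathcal K$ *neighbors* if $|\langle x,(I-P)z\rangle|\ge\eta^2$. The neighbor relation is known to the learner.

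**Lemma 8.** *At most $d^{0.3}$ points are not light, and each point has at most $d^{0.35}$ neighbors. There is a set $C$ of at most $1/(24\eta^2)$ heavy points, depending only on $\mathcal K$ and $w^*$, such that every heavy point has a neighbor in $C$.*

*Proof.* Every $a\in\ker P$ with $\|a\|\le1$ satisfies $\sum_x\langle x,a\rangle^2\le d^{1/4}$. Taking $a=v$ and $a=(I-P)z$ and using (4) gives the two counts.

Each heavy point is its own neighbor. Let $C$ be a maximal set of heavy points in which no two distinct points are neighbors. With $s_x=\operatorname{sign}\langle x,v\rangle$,
$$(5\eta|C|)^2\le\Big\|\sum_{x\in C}s_x(I-P)x\Big\|^2\le|C|+\eta^2|C|^2.\qquad\square$$

### 4.2. The algorithm and its analysis

**Algorithm 1 (Screen and expand)**

1. Compute $u$ as in Lemma 7. In each round below, a point *survives* if its estimate differs from $\langle x,u\rangle$ by at least $3\eta$.
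2. In round $0$, estimate all points using Lemma 3, so that each has error below $\eta$ with probability at least $1-1/R$.
3. In rounds $i=1,\dots,\lceil\log_2d\rceil$, estimate each remaining survivor by fresh direct queries, with error below $\eta$ with probability at least $1-2^{-i}/R$.
4. Estimate all neighbors of the final survivors by direct queries, to accuracy $\eta$, with total failure probability $\delta/5$. Call these estimates $\hat f(x)$. At all other points set $\hat f(x)=\langle x,u\rangle$.
5. Start from $w=0$. While some $x$ has $|\hat f(x)-\langle x,w\rangle|>7\eta$, add $\eta\operatorname{sign}(\hat f(x)-\langle x,w\rangle)\,x$ to $w$. Return $w$.

The algorithm is aborted if it exceeds the query or iteration bounds proved below.

*Proof of Theorem 6.* Condition on the success of step 1. When its estimate has error below $\eta$, a heavy point survives and a light point does not. Round $0$ costs $O(d\eta^{-2}\ln R)$ queries. Round $i\geq1$ costs $O(\eta^{-2}(i+\ln R))$ queries per point tested.

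A light point survives round $i$ with probability at most $2^{-i}/R$. Since $n/R=d\eta^2\delta$, the expected cost of light points in step 3 is $O(\delta d\ln R)$. Their cost is thus $O(d\ln R)$ except with probability $\delta/5$. The probability that any light point survives the last round is at most $\eta^2\delta\le\delta/5$.

The other points cost $O(d^{0.3}\eta^{-2}\ln^2d)$ queries in step 3. If no light point remains, step 4 measures at most $d^{0.65}$ points, at $O(\eta^{-2}\ln d)$ queries each. This proves the query bound.

All of $C$ survives except with probability $2|C|/R\le\delta/5$. In that case step 4 measures every heavy point. So outside five events of probability at most $\delta/5$ each, $|\hat f(x)-\langle x,w^*\rangle|\le6\eta$ on the whole pool.

Step 5 is the perceptron argument. Each update decreases $\|w-w^*\|^2$ by at least $2\eta^2-\eta^2$, so there are at most $\eta^{-2}$ updates. At termination the error is at most $13\eta=\varepsilon$.

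The spanner, the matrices $P$, $G^{-1}P$ and $(VV^\top)^{-1}$, and the neighbor lists are computed in preprocessing. After summing the answers at each point, steps 1–4 take $O(T+nd)$ operations. Each iteration of step 5 takes $O(nd)$. □

## 5. The leading constant

The following two theorems together give (2).

**Theorem 9.** *For all $\theta,\varepsilon,\delta\in(0,1)$ there are constants $C_1=C_1(\theta)$ and $C_2=C_2(\theta,\varepsilon,\delta)$ such that, for all $n\ge d$,*
$$Q(n,d,\varepsilon,\delta)\le(1+\theta)\frac{d\ln(6n/\delta)}{2\varepsilon^2}+C_1d\ln\frac{2d}\delta+(\ln3n)^{C_2}.$$

**Theorem 10.** *Fix $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1)$. If $d\to\infty$, $\ln n/\ln d\to\infty$ and $\ln n=o(d)$, then $Q(n,d,\varepsilon,\delta)\ge(\frac12-o(1))\,d\ln n/\varepsilon^2$.*

Since $C_1$ does not depend on $\varepsilon$, Theorem 9 also gains a factor close to four on pools of polynomial size, when $\varepsilon$ is a small constant and $d$ is large.

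### 5.1. Halving the error of a Gaussian estimate

The next theorem allows an arbitrary pool and does not require the covariance to come from a G-optimal design.

**Theorem 11.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $L\ge2$, and let $\Sigma\succeq L^{-2}I$ be known. There is an algorithm that receives one sample $Y\sim N(w^*,\Sigma)$, makes at most $L^{C_\gamma}$ queries, and returns $\hat w$ such that for every $\tau>0$,*
$$\Pr\big[\|\hat w-w^*\|_{\mathcal K}>\tau/2+\gamma\big]\le\Pr\big[(1+\gamma)\|Y-w^*\|_{\mathcal K}>\tau\big]+\gamma.$$

To see where the factor of two comes from, write $Y=w^*+\xi$. Suppose a *deterministic* vector $u$ usually satisfies $\|Y-u\|_{\mathcal K}\le\tau$. Because $\xi$ is symmetric, $\|\xi+(u-w^*)\|_{\mathcal K}$ has the same law as $\|\xi-(u-w^*)\|_{\mathcal K}=\|Y-u\|_{\mathcal K}$. The midpoint $(Y+u)/2$ then usually has error at most $\tau/2$.

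We must therefore compute from $Y$ a fit $u$ that hardly depends on the noise in $Y$. We will show that a procedure whose output has large variance can be improved. To do so, we construct a small set that nearly contains the procedure's unknown mean output. The construction extrapolates in the noise level, in the spirit of simulation-extrapolation (Cook and Stefanski, 1994).

**Lemma 12.** *For $\rho,\kappa\in(0,1)$ there are $D$ and $L_0$ such that the following holds for $L\ge L_0$. With $\rho_\ell=\rho e^{-\ell/L}$, there are reals $c_0,\dots,c_D$ satisfying*
$$\sum_\ell c_\ell=1,\qquad\sum_\ell|c_\ell|\le L^{D+1},\qquad\Big|\sum_\ell c_\ell\rho_\ell^k\Big|\le\kappa\quad\text{for all integers }k\ge1.$$

*Proof.* Consider the sequences $(\rho^kq(k))_{k\ge0}$ with $q$ a polynomial. They are dense, in the supremum norm, among sequences that tend to zero. Indeed, if $a\in\ell_1$ annihilates them, then all derivatives of $\sum_ka_kz^k$ vanish at $\rho$, so $a=0$.

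Approximate $(1,0,0,\dots)$ and rescale. This gives a polynomial $q$ with $q(0)=1$ and $\rho^k|q(k)|\le\kappa/2$ for $k\ge1$. Let $D$ be its degree, and define the $c_\ell$ by $q(L(1-z))=\sum_\ell c_\ell z^\ell$. Then $\sum_\ell|c_\ell|=O(L^D)$ and
$$\sum_\ell c_\ell\rho_\ell^k=\rho^kq\big(L(1-e^{-k/L})\big).$$
The argument of $q$ lies in $[0,k]$, so the right side tends to zero as $k\to\infty$, uniformly in $L$. For each fixed $k$ it tends to $\rho^kq(k)$ as $L\to\infty$. □

Let $\mathcal A$ be a randomized procedure, possibly making queries, that maps $\mathbb R^d$ into the unit ball. Let $\Gamma\succeq L^{-2}I$, and set $B=L^{D+1}/\kappa$ and $M=\lceil e^{D^2/(1-\rho^2)}B^2\rceil$. Given $Y$, form
$$Y_{\ell i}=e^{-\ell/L}Y+\sqrt{1-\rho_\ell^2}\;\Gamma^{1/2}g_{\ell i},\qquad u_{\ell i}=\mathcal A(Y_{\ell i})\qquad(0\le\ell\le D,\ 1\le i\le M).\tag{5}$$
The $g_{\ell i}$ are independent standard Gaussian vectors, and the calls to $\mathcal A$ use fresh queries and randomness.

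**Lemma 13.** *Let $\bar u$ be the mean output of $\mathcal A$ on an input with law $N(w^*,\Gamma)$. If $Y\sim N(w^*,\rho^2\Gamma)$, there is a random vector $\tilde u\in B\operatorname{conv}\{\pm u_{\ell i}\}$ with $\mathbf E\|\tilde u-\bar u\|^2\le3\kappa$.*

The vector $\tilde u$ depends on $w^*$ and is used only in the analysis.

*Proof.* Write $Y=w^*+\rho\Gamma^{1/2}g$ and $h(z)=\mathbf E\,\mathcal A(w^*+\Gamma^{1/2}z)$. Define $U_rh(g)=\mathbf E_{g'}h(rg+\sqrt{1-r^2}\,g')$, with $g'$ standard Gaussian. The operator $U_r$ multiplies the degree-$k$ Hermite component by $r^k$. The degree-zero component of $h$ is $\bar u$, and $\|h\|\le1$. Lemma 12 thus gives
$$\mathbf E\Big\|\sum_\ell c_\ell U_{\rho_\ell}h(g)-\bar u\Big\|^2\le\kappa^2.$$

Given $g$, the vector $Y_{\ell i}$ is Gaussian with covariance $(1-\rho_\ell^2)\Gamma$. If its mean were shifted by $(1-e^{-\ell/L})w^*$, the conditional mean of $u_{\ell i}$ would be $U_{\rho_\ell}h(g)$. Let $W_{\ell i}$ be the likelihood ratio of this shift, evaluated at $Y_{\ell i}$. Then $\mathbf E[W_{\ell i}\mid g]=1$, $\mathbf E[W_{\ell i}u_{\ell i}\mid g]=U_{\rho_\ell}h(g)$, and
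$$\mathbf E[W_{\ell i}^2\mid g]=\exp\Big(\frac{(1-e^{-\ell/L})^2\,w^{*\top}\Gamma^{-1}w^*}{1-\rho_\ell^2}\Big)\le e^{D^2/(1-\rho^2)}.$$

Put $u'=M^{-1}\sum_{\ell,i}c_\ell W_{\ell i}u_{\ell i}$. Its terms are independent given $g$, so its conditional variance is at most $L^{2D+2}/B^2=\kappa^2$. Hence $\mathbf E\|u'-\bar u\|^2\le2\kappa^2$.

The sum of the absolute coefficients in $u'$ has mean at most $\kappa B$. It therefore exceeds $B$ with probability at most $\kappa$. Let $\tilde u=0$ on that event and $\tilde u=u'$ otherwise. □

Now fix
$$J=\lceil18/\gamma^3\rceil,\qquad\rho=(1+\gamma)^{-1/J},\qquad\kappa=(18J)^{-2},\qquad\Gamma_j=\rho^{2(j-J)}\Sigma\quad(0\le j\le J).$$
Increase $L$ to $L_0$ if necessary, which affects only $C_\gamma$. Let $\mathcal A_0$ always return $0$.

**Algorithm 2 (The procedure $\mathcal A_{j+1}$ on input $Y$)**

1. Form (5) with $\mathcal A=\mathcal A_j$ and $\Gamma=\Gamma_j$.
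2. Let $x\in\mathcal K$ maximize $|\langle x,Y_{01}-u_{01}\rangle|$. Let $\mathcal D$ consist of $x$ and all the $u_{\ell i}$.
3. For each $z\in\mathcal D$, obtain an estimate $\hat f(z)$ of $\langle z,w^*\rangle$ to accuracy $\kappa/B$, with total failure probability $\kappa$.
4. Minimize $\|\sum_za_zz\|^2-2\sum_za_z\hat f(z)$ subject to $\sum_z|a_z|\le B$. Return the projection of $\sum_za_zz$ onto the unit ball.

*Proof of Theorem 11.* By induction, every output of $\mathcal A_j$ is an explicit combination of pool points whose absolute coefficients sum to at most $B^j$. To carry out step 3, sample pool points in proportion to these absolute coefficients and average the signed, rescaled answers. By Hoeffding's inequality, $O(B^{2j+2}\kappa^{-2}\ln(|\mathcal D|/\kappa))$ queries per element of $\mathcal D$ suffice. The recursion has depth at most $J$, and $B$ and $|\mathcal D|$ are polynomial in $L$. Each $\mathcal A_j$ therefore makes at most $L^{C_\gamma}$ queries on any input.

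Let $Y^{(j)}\sim N(w^*,\Gamma_j)$, $u_j=\mathcal A_j(Y^{(j)})$ and $\bar u_j=\mathbf Eu_j$. Define
$$r_j=\mathbf E\|u_j-w^*\|^2,\qquad e_j=\|u_j-\bar u_j\|,\qquad\Delta_j=\big(\|Y^{(j)}-u_j\|_{\mathcal K}-\|Y^{(j)}-w^*\|_{\mathcal K}\big)_+.$$

Run $\mathcal A_{j+1}$ on $Y^{(j+1)}$, and let $\mathcal C=B\operatorname{conv}(\pm\mathcal D)$. If step 3 succeeds, the objective in step 4 is uniformly within $2\kappa$ of $\|\sum_z a_zz-w^*\|^2-\|w^*\|^2$. If it fails, the squared error of the output is still at most $4$. Thus
$$r_{j+1}\le\mathbf E\operatorname{dist}(w^*,\mathcal C)^2+8\kappa.$$

We bound this distance using two points of $\mathcal C$. The first is the vector $\tilde u$ of Lemma 13. Since $\|\bar u_j-w^*\|^2=r_j-\mathbf Ee_j^2\le4$,
$$\mathbf E\|\tilde u-w^*\|^2\le r_j-\mathbf Ee_j^2+10\sqrt\kappa.$$
The second is $u_{01}+\beta x$, where $\beta=\langle x,w^*-u_{01}\rangle$. It lies in $\mathcal C$ because $|\beta|\le2$ and $B\ge3$. Its squared distance from $w^*$ is at most $\|u_{01}-w^*\|^2-\beta^2$. By the choice of $x$,
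$$|\beta|\ge\|Y_{01}-u_{01}\|_{\mathcal K}-\|Y_{01}-w^*\|_{\mathcal K}.$$
The pair $(Y_{01},u_{01})$ has the same law as $(Y^{(j)},u_j)$, so $\mathbf E\beta^2\ge\mathbf E\Delta_j^2$. Combining these bounds,
$$\max\{\mathbf Ee_j^2,\ \mathbf E\Delta_j^2\}\le r_j-r_{j+1}+1/J.$$
Since $r_0\le1$, for $j$ uniform in $\{0,\dots,J-1\}$ both $\mathbf Ee_j^2$ and $\mathbf E\Delta_j^2$ are at most $2/J$.

The final algorithm draws such a $j$. It forms $Y^{(j)}$ by adding independent $N(0,\Gamma_j-\Sigma)$ noise to $Y$, and returns
$$\hat w=\tfrac12\big(Y^{(j)}+u_j\big).$$

Let $\xi=Y^{(j)}-w^*$ and $b=\bar u_j-w^*$. Then $2\|\hat w-w^*\|_{\mathcal K}\le\|\xi+b\|_{\mathcal K}+e_j$. Given $j$, the vector $b$ is deterministic. So $\|\xi+b\|_{\mathcal K}$ has the same law as
$$\|\xi-b\|_{\mathcal K}=\|Y^{(j)}-\bar u_j\|_{\mathcal K},$$
which is at most $\|\xi\|_{\mathcal K}+\Delta_j+e_j$. It follows that
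$$\Pr[2\|\hat w-w^*\|_{\mathcal K}>\tau+2\gamma]\le\Pr[\|\xi\|_{\mathcal K}>\tau]+2\Pr[e_j>\gamma/2]+\Pr[\Delta_j>\gamma].$$
The last two terms total at most $18/(J\gamma^2)\le\gamma$. Finally, given $j$, the vector $\xi$ has the law of $\rho^{j-J}(Y-w^*)$, and $\rho^{j-J}\le1+\gamma$. □

### 5.2. Constructing a Gaussian estimate

Theorem 11 needs Gaussian noise, while our answers are signs. We convert them at almost no cost by taking the positive part of an unbiased signed kernel. Lou et al. (2024) develop this general approach to reductions between statistical models.

**Lemma 14.** *For $\gamma\in(0,1)$ there are $c,t_0>0$ such that the following holds for $t\ge t_0$. From at most $(1+\gamma)t$ independent signs with unknown mean $f$, one can generate a variable within total variation distance $e^{-ct}$ of $N(f,(1+3\gamma)/t)$.*

*Proof.* Put $b=1+\gamma$ and $s=1+3\gamma$. Let $N$ be Poisson with mean $t$, and let $y_1,\dots,y_N$ be the signs. Define
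$$F(z)=e^{stz^2/2}\prod_{m\le N}(1+zy_m),\qquad k(r)=\frac t{2\pi}\int_{\mathbb R}F(\lambda+i\omega)\,e^{-(\lambda+i\omega)tr}\,d\omega.$$
By Cauchy's theorem, $k$ does not depend on $\lambda\in\mathbb R$. It is a real polynomial times a Gaussian, and $\int k=F(0)=1$.

We have $\mathbf EF(z)=e^{stz^2/2+tfz}$ and $\mathbf E|F(i\omega)|\le e^{-(s-1)t\omega^2/2}$. By Fubini's theorem and Fourier inversion, $\mathbf Ek$ is the density of $N(f,s/t)$.

If $N>bt$, output $0$ without using any signs. Otherwise sample from the density $k_+/\int k_+$, which is within $2\|k_-\|_1$ of $k$ in $L^1$. Since $\|k\|_1\ge1$, it suffices to show that $\|k_-\|_1$ is exponentially small when $N\le bt$, and that $\mathbf E[\|k\|_1;N>bt]$ is exponentially small.

*The case $N\le bt$.* Let $\psi=t^{-1}\ln F$ on the strip $|\operatorname{Re}z|\le\frac12$, where $|\psi'''|\le32$. For some $\lambda_0=\lambda_0(\gamma)\in(0,\frac12]$ and all real $|\lambda|\le\lambda_0$,
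$$\psi''(\lambda)=s-\frac1t\sum_m(1+\lambda y_m)^{-2}\in[\gamma,4].$$
Using $1+a\le e^a$, we also have
$$\frac{|F(\lambda+i\omega)|}{F(\lambda)}=e^{-st\omega^2/2}\prod_m\Big(1+\frac{\omega^2}{(1+\lambda y_m)^2}\Big)^{1/2}\le e^{-\gamma t\omega^2/2}.\tag{6}$$

Take $r=\psi'(\lambda)$ and substitute $\omega=\zeta/\sqrt t$. Then $k(r)$ is a positive multiple of
$$\int\exp\big(-\psi''(\lambda)\zeta^2/2+O(|\zeta|^3/\sqrt t)\big)\,d\zeta.$$
By (6), the integrand has modulus at most $e^{-\gamma\zeta^2/2}$. The integral is therefore $\sqrt{2\pi/\psi''(\lambda)}+o(1)$, uniformly in $\lambda$ and the signs. For large $t$ we conclude that $k>0$ on $[\psi'(-\lambda_0),\psi'(\lambda_0)]$.

To the right of this interval, (6) gives $|k(r)|\le\sqrt{t/\gamma}\,e^{t(\psi(\lambda_0)-\lambda_0r)}$. Strong convexity and $\psi(0)=0$ give $\psi(\lambda_0)-\lambda_0\psi'(\lambda_0)\le-\gamma\lambda_0^2/2$. The left side is handled in the same way. Integrating, $\|k_-\|_1=O_\gamma(e^{-\gamma\lambda_0^2t/2})$.

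*The case $N>bt$.* Take $\lambda=\operatorname{sign}(r)/t$ and put $a_\omega=(1+1/t)(1+\omega^2/2)$. Then
$$|k(r)|\le O(t)\,e^{-|r|}\int e^{-st\omega^2/2}a_\omega^N\,d\omega.$$
Moreover,
$$\mathbf E[a_\omega^N;N>bt]\le b^{-bt}e^{t(a_\omega b-1)}=\exp\big(-t(b\ln b-b+1)+b+(t+1)b\omega^2/2\big).$$
Here $b\ln b-b+1>0$, and $st-(t+1)b\ge\gamma t$ for large $t$. Integrating over $\omega$ and $r$ completes the proof. □

*Proof of Theorem 9.* Let $\gamma$ be small in terms of $\theta$. We use two published results.

- There is a distribution $\pi$ on $\mathcal K$ such that $A=\sum_x\pi_xxx^\top$ satisfies $x^\top A^{-1}x\le d$ on $\mathcal K$, with equality on the support of $\pi$ (Kiefer and Wolfowitz, 1960).
- There are weights $\pi'_x\ge0$ on $O(d/\gamma^2)$ of these support points such that $A'=\sum_x\pi'_xxx^\top$ satisfies $A\preceq A'\preceq(1+\gamma)A$ (Batson et al., 2012).

In particular, $\sum_x\pi'_x=\operatorname{tr}(A^{-1}A')/d\le1+\gamma$. Set $\tau=2(1-\gamma)\varepsilon$, and define $\sigma$ by
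$$(1+\gamma)\,\sigma\sqrt{2(1+4\gamma)\ln(6n/\delta)}=\tau.$$

At each point in the support of $\pi'$, apply Lemma 14 with $t_x=d\pi'_x/\sigma^2+C\ln(2d/\delta)$. For a suitable $C=C(\gamma)$, the total variation errors sum to at most $\delta/3$. At this cost in failure probability, we treat the resulting variables as exactly Gaussian.

Let $Y$ be their least squares estimate with weights $t_x$, plus independent $N(0,\gamma\sigma^2I)$ noise. Then $Y\sim N(w^*,\Sigma)$, where
$$\Sigma=(1+3\gamma)\Big(\sum_xt_xxx^\top\Big)^{-1}+\gamma\sigma^2I.$$
Every pool point has $x^\top\Sigma x\le(1+4\gamma)\sigma^2$. A union bound gives $\Pr[(1+\gamma)\|Y-w^*\|_{\mathcal K}>\tau]\le\delta/3$.

Apply Theorem 11 with parameter $\min\{\gamma\varepsilon,\delta/3\}$ and $L=\max\{2,1/(\sigma\sqrt\gamma)\}$. With probability at least $1-\delta$, the error is at most $\tau/2+\gamma\varepsilon=\varepsilon$. Since $L=O_{\theta,\varepsilon,\delta}(\sqrt{\ln3n})$, this stage uses at most $(\ln3n)^{C_2}$ queries. Constructing $Y$ uses at most
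$$\frac{(1+\gamma)^4(1+4\gamma)}{(1-\gamma)^2}\cdot\frac{d\ln(6n/\delta)}{2\varepsilon^2}+O_\gamma\Big(d\ln\frac{2d}\delta\Big)$$
queries. □

### 5.3. A matching lower bound

We hide $w^*$ along one point of a random pool. The proof adapts Arimoto's (1973) strong converse for channel coding. Because the learner knows the pool, we first bound the information it can gain under a continuous prior. We then transfer that bound to the pool, for all histories at once.

Fix $a\in(2\varepsilon,1]$ and $\gamma>0$ with $a(1-2\gamma)>2\varepsilon$, and put $q=1+\gamma$. Let $\mu$ be $N(0,I/d)$ conditioned on the unit ball. Given points $x_1,\dots,x_n$ in the ball and a history $h=(i_1,y_1,\dots,i_t,y_t)$, define
$$p_h(x)=\prod_{s\le t}\frac{1+y_sa\langle x_{i_s},x\rangle}2\,\mathbf 1\{|\langle x_{i_s},x\rangle|\le\gamma\},\qquad Z_h=\|p_h\|_{L^q(\mu)}.$$
For a deterministic algorithm, let $H_t$ be the set of its $2^t$ histories of length $t$.

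**Lemma 15.** $\ \sum_{h\in H_t}Z_h\le\exp\Big(\dfrac{\gamma a^2t}{2(1-\gamma)d}\Big)$.

*Proof.* Let $x_i$ be the query that follows $h$, and let $f(x)=a\langle x_i,x\rangle$. Let $\nu$ be the probability measure proportional to $p_h^q\,\mathbf 1\{|\langle x_i,x\rangle|\le\gamma\}\,\mu$. It has a log-concave density with respect to $N(0,I/d)$. By the inequality of Brascamp and Lieb (1976), every such measure has covariance at most $I/d$. Hence $\operatorname{Var}_\nu f\le a^2/d$.

Put $m_y=1+y\mathbf E_\nu f$. Since $|f|\le\gamma$ on the support of $\nu$, Taylor's theorem gives
$$\mathbf E_\nu(1+yf)^q\le m_y^q+\tfrac12q\gamma(1-\gamma)^{\gamma-1}a^2/d.$$
By concavity of $z^{1/q}$ and the bound $m_y\ge1-\gamma$,
$$Z_{(h,i,y)}\le\frac{Z_h}2\|1+yf\|_{L^q(\nu)}\le\frac{Z_h}2\Big(m_y+\frac{\gamma a^2}{2(1-\gamma)d}\Big).$$
Sum over $y=\pm1$, use $m_1+m_{-1}=2$, and induct on $t$. □

*Proof of Theorem 10.* Let $T=\lfloor2(1-\gamma)^3d\ln n/a^2\rfloor$ and $U=\ln(n(2n)^T)$. Both are $n^{o(1)}$. Draw $x_1,\dots,x_n$ independently from $\mu$. By Gaussian tail bounds, with probability $1-n^2e^{-\Omega(d)}=1-o(1)$,
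$$\|x_j\|^2\ge1-\gamma\quad\text{and}\quad|\langle x_i,x_j\rangle|\le\gamma\qquad\text{for all }i\ne j.\tag{7}$$

Fix any sequence $h$ of length $T$ and any index $j_0$. Let $S$ be the set of indices that do not occur in $h$ and differ from $j_0$. Conditionally on the points that occur in $h$, the variables $p_h(x_j)/Z_h$ for $j\in S$ are independent and nonnegative, with $q$-th moment one.

Apply the Chernoff method with parameter $n^{-1/q}$, using $e^{-z}\le1-z+z^q$ for $z\ge0$. Except with probability $e^{-U-1}$,
$$\sum_{j\in S}p_h(x_j)\ge|S|\int p_h\,d\mu-(U+2)\,n^{1/q}Z_h.\tag{8}$$
There are $e^U$ pairs $(h,j_0)$. We can therefore fix a pool that satisfies (7), and (8) for every pair.

Let $w^*=ax_j$ with $j$ uniform. By (7), a successful output identifies $j$ as the maximizer of $\langle x_i,\hat w\rangle$ over $i$. By averaging over the internal randomness, it suffices to show that deterministic algorithms with $T$ queries guess $j$ wrongly with probability $1-o(1)$, uniformly.

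Lemma 15 gives $\sum_{h\in H_t}Z_h\le n^{\gamma(1-\gamma)^2}$ for $t\le T$. Let $M_t=\sum_{h\in H_t}\int p_h\,d\mu$, so that $M_0=1$. The next query after each history removes a set of $\mu$-measure $e^{-\Omega(d)}$. By Hölder's inequality, $M_t-M_{t+1}\le ne^{-\Omega(d)}$. Hence $M_T=1-o(1)$.

For each $h\in H_T$, apply (8) with $j_0$ equal to the algorithm's guess. If $j\in S$ the guess is wrong, and by (7) the probability of $h$ under $w^*=ax_j$ is exactly $p_h(x_j)$. The error probability is therefore at least
$$\Big(1-\frac{T+1}n\Big)M_T-(U+2)\,n^{-\gamma/(1+\gamma)+\gamma(1-\gamma)^2}=1-o(1).$$
Thus $Q>T$ for large $d$. Letting $\gamma\to0$ and then $a\to2\varepsilon$ proves the theorem. □

## 6. Conclusions and open questions

We have determined the worst-case query complexity of ALR up to a universal constant. For superpolynomial pools with $\ln n=d^{o(1)}$, we have determined it up to a factor $1+o(1)$. Both gains over G-optimal design come from combining adaptive queries with the norm bound on the regressor.

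Two questions remain. First, the exponent in Theorem 11 comes from a density argument and is not explicit, so Theorem 9 is an asymptotic improvement and we make no practical claim for it. A sufficiently cheaper procedure could extend (2) to all superpolynomial pools with $\ln n=o(d)$, where the lower bound already holds. Second, we do not know the leading constant for pools of polynomial size. In view of (1) and (2), the natural candidate there is $d\ln(n/d)/(2\varepsilon^2)$.

## References

Alltop, W. O. Complex sequences with low periodic correlations. *IEEE Trans. Inf. Theory*, 1980.

Arias-Castro, E., Candès, E. J., and Davenport, M. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

Arimoto, S. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

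Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.

Castro, R. M. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

Cook, J. R. and Stefanski, L. A. Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, 1994.

Hazan, E. and Karnin, Z. Hard-margin active linear regression. *ICML*, 2014.

Hazan, E., Karnin, Z., and Meka, R. Volumetric spanners and their applications to machine learning. arXiv:1312.6214, 2013.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

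Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lou, M., Bresler, G., and Pananjady, A. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Malloy, M. L. and Nowak, R. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 2014.

Soare, M., Lazaric, A., and Munos, R. Best-arm identification in linear bandits. *NeurIPS*, 2014.
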